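# High-Accuracy Agnostic Learning of General Geometric Concepts: Nearly Tight Hypothesis Size under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$, and let $\mathcal C_s^d$ be the class of Boolean combinations of $s$ halfspaces in $\mathbb R^d$. Bshouty, Goldman, Mathias, Suri, and Tamaki learn this class in polynomial time, even under random classification noise, with hypotheses made of $O(s\lg(s/\epsilon))$ halfspaces. We ask how many halfspaces are needed when the labels are arbitrary and the error must be within $\epsilon$ of that of the best concept. Assuming the randomized Exponential Time Hypothesis (ETH), a polynomial-time learner that outputs a Boolean combination of halfspaces needs $s^d/(\lg\lg s)^{O(1)}$ of them, for infinitely many $s$ and some $\epsilon\ge s^{-(\lg\lg s)^{O(1)}}$. Assuming randomized Gap-ETH, the bound becomes $\Omega(s^d)$, with $\epsilon\ge s^{-O(1)}$. Both bounds persist if the learner may use semialgebraic sets of bounded complexity in place of halfspaces. We also give a polynomial-time learner that uses $O(s^d)$ halfspaces for every $\epsilon$.

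Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; I.2.6 [**Learning**]

Additional Key Words and Phrases: Agnostic learning, densest subgraph, hyperplane arrangements, lower bounds

## 1. *Introduction*

A concept in $\mathcal C_s^d$ is specified by $s$ halfspaces in $\mathbb R^d$ and a label for each region that they form. Bshouty et al. [1998] showed that, for fixed $d$, an efficient learner for this class needs only slightly more halfspaces than the target has. Their hypothesis uses $O(s\lg s)$ halfspaces when the data are clean, and $O(s\lg(s/\epsilon))$ when labels are flipped at random.

We study how far this combination of noise tolerance and small hypotheses can be extended. In the *agnostic* model, nothing is assumed about the labels. The learner must achieve error $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the error of the best concept. With unlimited time, exhaustive search does this with $s$ halfspaces.

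We show that the exponent in polynomial time is $d$ instead of $1$, provided that randomized ETH holds and $\epsilon$ is small enough. An arrangement of $s$ hyperplanes has only $O(s^d)$ regions. Thus an efficient learner must spend nearly one halfspace for each *region* of the concept it competes with. This remains true when it only has to compete with parities of axis-parallel halfspaces.

## 2. *Limitations of the Pair-Covering Technique*

The algorithm of Bshouty et al. treats each pair of oppositely labeled examples as an element to be covered by a hyperplane. On clean data the $s$ target hyperplanes cover every pair. Hence one of them always covers a $1/s$ fraction of the remaining pairs, and hyperplanes can be chosen one at a time.

With arbitrary labels, the best concept need not cover all pairs, and a hyperplane may be useful only together with others. Label the corners of a small axis-parallel square like a checkerboard. A function of one coordinate gets exactly two corners right. A horizontal line and a vertical line together get all four.

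Now place such a square at the crossing of row $u$ and column $v$ of a grid whenever $uv$ is an edge of a graph. Choosing good lines amounts to choosing a dense subgraph. If the graph has a clique of size $k$, then $O(k)$ lines serve $\Omega(k^2)$ squares. A learner that can find only sparse subgraphs must pay for these squares nearly one at a time.

To turn this into a proof, we must show that it is hard to distinguish a graph with a large clique from a graph whose small subgraphs are all very sparse. We must also show that slanted hyperplanes and curved surfaces do not help.

## 3. *Our Contributions*

The table lists the bounds for polynomial-time learners in a fixed dimension $d\ge 2$.

| Labels | Required error | Halfspaces | Source |
|---|---|---|---|
| clean | $\epsilon$ | $O(s\lg s)$ | Bshouty et al. |
| randomly flipped | $\epsilon$, against the target | $O(s\lg(s/\epsilon))$ | Bshouty et al. |
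| arbitrary | $(1+\gamma)\mathrm{opt}+\epsilon$ | $O(\frac s\gamma\lg\frac s{\gamma\epsilon})$ | Theorem A.1 |
| arbitrary | $\mathrm{opt}+\epsilon$ | $O(s^d)$ | Theorem 9 |
| arbitrary | $\mathrm{opt}+\epsilon$, for small $\epsilon$ | at least $s^{d-o(1)}$ infinitely often, under randomized ETH | Theorem 6 |

Our main result is the last line. Under randomized Gap-ETH it improves to $\Omega(s^d)$, which matches Theorem 9 up to a constant factor. Some restriction on $\epsilon$ is necessary: by the third line, a lower bound of $s^{d-o(1)}$ can hold only for $\epsilon\le s^{1-d+o(1)}$. For unions of halfspaces in dimension $d\ge4$, we obtain the same conditional lower bounds with exponent $\lfloor d/2\rfloor$ (Corollary 8).

The main step is a reduction from satisfiability to the graph problem of Section 2 (Theorem 4). It also shows that, under randomized Gap-ETH, Densest $k$-Subgraph has no fixed-parameter $o(k)$-approximation (Corollary 5).

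## 4. *Preliminaries*

Throughout, $d\ge2$ is fixed, $s\ge2$, and $\lg$ is the base-2 logarithm. Constants, including exponents of running times, may depend on $d$.

A class $\mathcal B$ of subsets of $\mathbb R^d$ is *tame* if there are integers $V,\kappa\ge1$ such that:

- $\mathcal B$ has VC-dimension at most $V$;
- the indicator of each member changes value at most $\kappa$ times along any axis-parallel line.

Halfspaces are tame, as is any class of semialgebraic sets of bounded description complexity. A *slab* is a set of the form $\{x:a<x_i<a'\}$.

For a distribution $P$ on $\mathbb R^d\times\{0,1\}$, let $\mathrm{err}(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. Let $\mathrm{opt}$ be the infimum of this error over a given class $\mathcal K_s$.

An *agnostic learner for $\mathcal K_s$ over $\mathcal B$ with size bound $t(s,\epsilon)$* receives $s$, $\epsilon$, and independent examples from an arbitrary $P$. With probability at least $3/4$, it returns a Boolean combination $h$ of at most $t(s,\epsilon)$ members of $\mathcal B$ with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$ (see Kearns et al. [1994]). The learner is *efficient* if $h$ is produced, and can be evaluated, in time polynomial in $s$, $1/\epsilon$, and the bit length of the examples. The representation of $h$ is otherwise unrestricted.

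Let $\phi$ be a 3-CNF formula with $n$ variables. A *conflict* is either a pair of complementary literals or the set of negations of the literals of a clause. A set of literals is *valid* if it contains no conflict. So $\phi$ is satisfiable exactly when there is a valid set of $n$ literals. Call $\phi$ *$\beta$-far* if every valid set has at most $(1-3\beta)n$ literals. The *$\beta$-gap problem* is to distinguish satisfiable formulas from $\beta$-far ones. We take $\beta\in(0,1/3]$ to be a rational constant.

The usual gap version of 3-SAT with bounded occurrences is a special case. Suppose that each variable occurs in between $1$ and $\Delta$ clauses, and that every assignment falsifies at least an $\eta$ fraction of the clauses. There are at least $n/3$ clauses, and a valid set of $n-j$ literals extends to an assignment that falsifies at most $\Delta j$ of them. Hence $\phi$ is $\eta/(9\Delta)$-far. Bounded occurrences can be arranged with a linear increase in formula size [Papadimitriou and Yannakakis 1991].

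Both of our assumptions concern worst-case instances and randomized algorithms with error probability at most $1/3$.

- **ETH** [Impagliazzo et al. 2001]. For some $\xi>0$, 3-SAT with $n_0$ clauses cannot be decided in time $O(2^{\xi n_0})$.
- **Gap-ETH** [Dinur 2016; Manurangsi and Raghavendra 2017]. The same holds for distinguishing satisfiable formulas from those in which every assignment falsifies some fixed fraction of the clauses.

By the preceding paragraph, Gap-ETH gives $\beta,\xi>0$ such that the $\beta$-gap problem cannot be solved in time $2^{\xi n}\mathrm{poly}(|\phi|)$. We also use three known results.

**THEOREM 1** [Dinur 2007; Papadimitriou and Yannakakis 1991]. *There are constants $a,\beta>0$ and a polynomial-time reduction from 3-SAT with $n_0$ clauses to the $\beta$-gap problem with $O(n_0\lg^a n_0)$ variables.*

The second result is the existence of hierarchical $(1/s)$-cuttings. In it, a simplex is an intersection of at most $d+1$ closed halfspaces and may be unbounded.

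**THEOREM 2** [Chazelle 1993]. *There are integers $b,c\ge2$, depending only on $d$, such that any $s$ hyperplanes in general position admit a rooted tree of at most $cs^d$ simplices with the following properties. The root is $\mathbb R^d$. Each internal node is the union of its children, which number at most $b$ and have disjoint interiors. The interior of each leaf meets at most one of the hyperplanes.*

**THEOREM 3** (see Anthony and Bartlett [1999]). *For a class of VC-dimension $v\ge1$, a sample of size $O(v/\epsilon^2)$ estimates the errors of all its members to within $\epsilon$, with probability at least $9/10$.*

Finally, $t$ halfspaces form $O(t^d)$ regions, so $\mathcal C_t^d$ labels $m$ points in at most $(m+1)^{(d+1)t}2^{O(t^d)}$ ways. Its VC-dimension is therefore $O(t^d)$. This order is correct, since a set with one point in each region is shattered. (The smaller bound in Appendix A of Bshouty et al. [1998] requires the combining function to be fixed, and we do not use it.)

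## 5. *Previous Work*

The lower bounds on hypothesis size that we know of in fixed dimension come from separating clean data. Megiddo [1988] proved that separating two planar point sets by the fewest lines is NP-hard. Bonnet et al. [2017] studied the parameterized complexity of this problem. A recent preprint [arXiv:2612.45013] shows that covering points by lines is NP-hard to approximate within any constant. This carries over to separation if each point is given a nearby twin of the opposite label. No bound of this kind can exceed a factor of $O(\lg s)$, because the algorithm of Bshouty et al. achieves that factor. Our factor is $s^{d-1-o(1)}$.

Eden et al. [2025] give fast proper agnostic learners for planar convex polygons with few sides. When the dimension is part of the input, hardness already arises for a constant number of halfspaces [Ghoshal and Saket 2019]. See Alman et al. [2026] for algorithms in that regime.

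Our graph is a variant of the graph of partial assignments that Manurangsi [2017] used for Densest $k$-Subgraph. Chalermsook et al. [2020] sampled its vertices to exclude a fixed complete bipartite subgraph. They deduced that, under Gap-ETH, no fixed-parameter algorithm achieves ratio $k^{o(1)}$. Lemmas 1 and 2 below adapt the arguments of these two papers. Manurangsi et al. [2021] ruled out ratio $o(k)$, but under a strengthened planted clique hypothesis, which is an average-case assumption.

Excluding a complete bipartite subgraph still allows a nearly quadratic number of edges, and we need a nearly linear number. Lemma 3 supplies this step. We combine it with a random-ordering argument from the study of contagious sets [Ackerman et al. 2010; Reichman 2012].

Our algorithms use familiar tools. For dynamic programming over recursive geometric partitions, see Agarwal and Suri [1998]. Appendix A combines the pair covering of Bshouty et al. with threshold rounding of a linear program.

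## 6. *Large Cliques versus Locally Sparse Graphs*

Call a graph *$(H,D)$-sparse* if every nonempty subgraph with at most $H$ vertices has a vertex of degree less than $D$.

### 6.1. THE CONSTRUCTION

The input is a formula $\phi$ with $n$ variables and a power of two $q\ge2$. We assume that $n/q^6$ exceeds a sufficiently large constant depending on $\beta$. Put

$$\pi=(1-1/q)^n,\qquad \lambda=\frac{\beta n}{q^3},\qquad r=\left\lceil\frac{6q^3}{\beta}\right\rceil,\qquad \theta=\frac{\beta}{24q^2},$$

$$H=2^{\lfloor\lambda/(8r)\rfloor},\qquad D=\lceil r/\theta\rceil,\qquad N=\lceil 2H/\pi\rceil .$$

Since $N\pi\le3H\le3\cdot2^{\lambda/8}$ and $\pi\ge2^{-2n/q}$, we have

$$N\pi\le2^{\lambda/2},\qquad N\le2^{3n/q},\qquad N^\theta\le2^{\lambda/8},\qquad H^r\le2^{\lambda/8}.\tag{1}$$

Draw independent sets $X_1,\dots,X_N$, each containing each of the $2n$ literals independently with probability $1/q$. The graph $G$ has vertex set $[N]=\{1,\dots,N\}$. Distinct vertices $u$ and $v$ are adjacent if $X_u$ and $X_v$ are both valid and no literal of $X_u$ has its negation in $X_v$.

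### 6.2. ANALYSIS

**THEOREM 4.** *Fix $\beta$. The graph $G$ has $N\le2^{3n/q}$ vertices and can be sampled in time $N^2\,\mathrm{poly}(|\phi|)$. Moreover, $\lg H=\Theta(n/q^6)$ and $D=O(q^5)$. The following hold with probability tending to $1$ as $n/q^6\to\infty$.*

1. *If $\phi$ is satisfiable, then $G$ has a clique of size $H$.*
2. *If $\phi$ is $\beta$-far, then $G$ is $(H,D)$-sparse.*

In the next three lemmas, $\phi$ is $\beta$-far.

**LEMMA 1.** *For any set $A$ of at most $n$ literals, the probability that $X_v$ is a valid subset of $A$ is at most $\pi2^{-\lambda}$.*

**PROOF.** Enlarging $A$ only increases the probability, so let $|A|=n$. Take a maximal family of disjoint conflicts inside $A$, and let $j$ be its size. Deleting these conflicts leaves a valid set of at least $n-3j$ literals. Hence $j\ge\beta n$.

The event $X_v\subseteq A$ has probability $\pi$. Given this event, the $j$ conflicts lie in $X_v$ independently, each with probability at least $q^{-3}$. So $X_v$ is valid with conditional probability at most $(1-q^{-3})^{\beta n}\le2^{-\lambda}$. □

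**LEMMA 2.** *With probability at least $1-2^{-n}$, whenever $v_1,\dots,v_r$ are distinct and $X_{v_1},\dots,X_{v_r}$ are valid, the union of these sets has more than $n$ literals.*

**PROOF.** There are at most $4^n$ sets $A$ of at most $n$ literals. By Lemma 1 and (1), the probability that one of them contains the valid sets of $r$ distinct vertices is at most

$$4^n(N\pi2^{-\lambda})^r\le2^{2n-\lambda r/2}\le2^{-n}.\qquad\square$$

So once $r$ neighbors of a vertex are known, its own set is confined to fewer than $n$ literals, which is unlikely by Lemma 1. In a dense subgraph this happens to almost every vertex.

To make this precise, let $v_1,\dots,v_h$ be distinct vertices. Say that position $j$ is *pinned* by a set $R$ of $r$ earlier positions if:

- $W=\bigcup_{i\in R}X_{v_i}$ has more than $n$ literals, and
- $X_{v_j}$ is valid and contains no negation of a literal of $W$.

The sequence is a *chain* if all but at most $\theta h$ of its positions are pinned.

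**LEMMA 3.** *With probability at least $1-2^{1-\lambda/8}$, there is no chain of length between $1$ and $H$.*

**PROOF.** Fix a length $h\le H$. A *pattern* declares at most $\theta h$ positions free and assigns to each other position a set of $r$ earlier positions. Each position has at most $1+\binom{H-1}{r}\le H^r$ options. By (1), there are at most $2^{\lambda h/8}$ patterns.

Fix a pattern with $f$ free positions and a sequence of distinct vertices. Expose $X_{v_1},\dots,X_{v_h}$ in order. When we reach a position $j$ that is not free, its set $W$ is already determined, and $X_{v_j}$ is independent of everything exposed so far. If $|W|\le n$, the position is not pinned as prescribed. Otherwise, fewer than $n$ literals are not negations of members of $W$. By Lemma 1, the position is then pinned as prescribed with conditional probability at most $\pi2^{-\lambda}$.

Since $f\le\theta h\le h/4$, the probability that some sequence realizes the pattern is at most

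$$N^h(\pi2^{-\lambda})^{h-f}=N^f\,(N\pi2^{-\lambda})^{h-f}\le2^{\lambda h/8}\cdot2^{-(\lambda/2)(3h/4)}=2^{-\lambda h/4}.$$

Summing over patterns and lengths gives at most $\sum_{h\ge1}2^{-\lambda h/8}\le2^{1-\lambda/8}$. □

**PROOF OF THEOREM 4.** The bounds on the parameters and the time follow from Section 6.1.

Suppose that $\phi$ is satisfiable, and let $A$ be a valid set of $n$ literals. The vertices $v$ with $X_v\subseteq A$ form a clique. Their number is binomial with mean $N\pi\ge2H$. By Chebyshev's inequality, it is less than $H$ with probability at most $2/H$.

Now suppose that $\phi$ is $\beta$-far and that the conclusions of Lemmas 2 and 3 hold. Assume that some subgraph with $h$ vertices, $1\le h\le H$, has minimum degree at least $D$. Order its vertices uniformly at random. A vertex of degree $g\ge D$ is equally likely to have $0,1,\dots,g$ earlier neighbors. So it has fewer than $r$ earlier neighbors with probability $r/(g+1)\le\theta$.

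Hence there is an order in which all but at most $\theta h$ vertices have at least $r$ earlier neighbors. By Lemma 2 and the definition of adjacency, each such vertex is pinned by any $r$ of those neighbors. This order is a chain, contradicting Lemma 3. □

Densest $k$-Subgraph asks for $k$ vertices that span as many edges as possible.

**COROLLARY 5.** *Under Gap-ETH, there is no function $F$ for which Densest $k$-Subgraph on $N$ vertices has an $o(k)$-approximation running in time $F(k)\,\mathrm{poly}(N)$.*

**PROOF.** Suppose there is such an algorithm, with ratio $g(k)=o(k)$. Choose the constant $q$ so large that both $N^2$ and the polynomial in the running time are $O(2^{\xi n})$. Then $D$ is constant, so we can fix $k$ with $\binom k2/g(k)>Dk$. For large $n$ we have $k\le H$. By Theorem 4, with high probability the optimum is $\binom k2$ if $\phi$ is satisfiable and less than $Dk$ if $\phi$ is $\beta$-far. The algorithm distinguishes these cases, contradicting Gap-ETH. □

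## 7. *Hardness of Learning $\mathcal C_s^d$ with Arbitrary Labels*

Fix a tame class $\mathcal B$ with constants $V$ and $\kappa$.

### 7.1. THE REDUCTION

We convert $G$ into a labeled point set. Let $B$ be the least power of two that is at least $N^{d(V+1)+1}$. For each $i\in[d]$ and $v\in[N]$, choose $a_i(v)$ independently and uniformly from $\{2,4,\dots,2B\}$.

The *cube* of a tuple $(v_1,\dots,v_d)\in[N]^d$ consists of the points

$$\bigl(a_1(v_1)+b_1,\ \dots,\ a_d(v_d)+b_d\bigr),\qquad (b_1,\dots,b_d)\in\{0,1\}^d,$$

each labeled $b_1\oplus\dots\oplus b_d$. Two points of the cube that differ only in $b_i$ form an *$i$-edge*, and its *owner* is $v_i$. A set *cuts* an edge if it contains exactly one of its endpoints.

Let $S$ be the union of the cubes of all ordered $d$-cliques of $G$. Then $|S|\le(2N)^d$, and the coordinates have $O(\lg N)$ bits. The *gain* of a function on a labeled set is the number of points it labels correctly, minus half the size of the set. Put

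$$k=\lfloor H^{1/d}\rfloor,\qquad s=2dk,\qquad \epsilon=\tfrac12(2N)^{-d}.\tag{2}$$

These numbers depend on the formula only through $n$.

Given a learner, our satisfiability test proceeds as follows.

1. Sample $G$ and construct $S$. Reject if $S$ is empty.
2. Run the learner with parameters $s$ and $\epsilon$ on the uniform distribution over $S$.
3. Accept if and only if the resulting hypothesis has gain at least $k^d$ on $S$.

### 7.2. ANALYSIS

**THEOREM 6.** *Fix $d\ge2$ and a tame class $\mathcal B$ in $\mathbb R^d$. Let $\mathcal K_s$ be one of the following classes: $\mathcal C_s^d$, the parities of at most $s$ axis-parallel halfspaces, or the unions of at most $s$ slabs. Let $t(s,\epsilon)$ be the size bound of an efficient agnostic learner for $\mathcal K_s$ over $\mathcal B$.*

*(i) Under ETH, there is a constant $C$ such that, for infinitely many $s$,*

$$t(s,\epsilon)\ge\frac{s^d}{(\lg\lg s)^C}\quad\text{for some }\epsilon\ge s^{-(\lg\lg s)^C}.$$

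*(ii) Under Gap-ETH, there is a constant $C$, depending on the learner, such that, for infinitely many $s$,*

$$t(s,\epsilon)\ge s^d/C\quad\text{for some }\epsilon\ge s^{-C}.$$

We first show that one member of $\mathcal B$ can serve only a constant number of vertices.

**LEMMA 4.** *With probability $1-O(1/N)$, the following hold for every $i\in[d]$. The numbers $a_i(v)$, $v\in[N]$, are distinct. For each member of $\mathcal B$, the $i$-edges that it cuts have at most $V$ different owners.*

**PROOF.** The first assertion fails with probability $O(N^2/B)$.

For the second, fix $i$ and a list of $V+1$ $i$-edges with distinct owners, each specified by its tuple and its bits. There are at most $d(2N)^{d(V+1)}$ such choices. Condition on all $a_j(v)$ with $j\ne i$. This determines the axis-parallel line containing each listed edge. (Some of these lines may coincide.) Each edge is uniformly distributed among $B$ disjoint positions on its line. These positions are independent because the owners are distinct.

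All the possible endpoints form a fixed set of at most $2B(V+1)$ points. By Sauer's lemma, $\mathcal B$ has $O(B^V)$ different intersections with this set. Each intersection cuts at most $\kappa$ positions on each line, so it cuts all the listed edges with probability at most $(\kappa/B)^{V+1}$. Hence the probability that some member of $\mathcal B$ cuts them all is $O(1/B)$.

Summing over all choices gives $O(N^{d(V+1)}/B)=O(1/N)$. □

In the next two lemmas we assume the conclusion of Lemma 4. In particular, the cubes are disjoint, so the gain on $S$ is the sum of the gains on its cubes. Since the endpoints of an edge have opposite labels, we have the following.

**OBSERVATION 1.** *The gain of a function on a cube is an integer and is at most $2^{d-1}$. It is zero if, for some $i$, the restriction of the function to the cube does not depend on $b_i$.*

**LEMMA 5.** *If $G$ has a clique of size $dk$, then some member of $\mathcal K_s$ has gain at least $k^d$ on $S$.*

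**PROOF.** Split the clique into sets $Q_1,\dots,Q_d$ of size $k$. For each $i$ and each $v\in Q_i$, take the slab

$$a_i(v)+\tfrac12<x_i<a_i(v)+\tfrac32 .$$

A point of the cube of $(v_1,\dots,v_d)$ lies in this slab exactly when $v_i=v$ and $b_i=1$. Let $f_\vee$ be the union of these $dk$ slabs, and let $f_\oplus$ be their parity. Each slab is the parity of two axis-parallel halfspaces. So $f_\oplus$ is a parity of $s$ such halfspaces and belongs to $\mathcal C_s^d$.

On a cube with $v_i\notin Q_i$ for some $i$, neither function depends on $b_i$, so both have gain zero. The remaining cubes are the $k^d$ cubes of $Q_1\times\dots\times Q_d$, and all of them belong to $S$. On each of these, $f_\oplus$ is correct everywhere and has gain $2^{d-1}$. The function $f_\vee$ is correct on the $2^{d-1}$ points of odd parity and on the point whose bits are all zero, so it has gain $1$. □

Let $c_0=2^{d-1}\,d!\,dV$.

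**LEMMA 6.** *Suppose that $G$ is $(H,D)$-sparse and $t<k^d/(c_0D^{d-1})$. Then every Boolean combination $h$ of at most $t$ members of $\mathcal B$ has gain less than $k^d$ on $S$.*

**PROOF.** Let $U$ be the set of owners of edges cut by these members. By Lemma 4, $|U|\le dVt<k^d\le H$.

Suppose that $h$ has nonzero gain on the cube of $(v_1,\dots,v_d)$. By Observation 1, for every $i$ it takes different values at the endpoints of some $i$-edge of this cube. One of the members that define $h$ must cut that edge, so $v_i\in U$. Thus only cliques inside $U$ contribute to the gain.

Since $G$ is $(H,D)$-sparse, we can delete the vertices of $U$ one at a time so that each has fewer than $D$ remaining neighbors in $U$ when it is deleted. Hence $U$ contains at most $|U|D^{d-1}$ cliques of size $d$. Each gives $d!$ cubes. The total gain is therefore at most

$$2^{d-1}\,d!\,|U|D^{d-1}\le c_0tD^{d-1}<k^d.\qquad\square$$

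**PROOF OF THEOREM 6.** We will choose $q=q(n)$ with $n/q^6\to\infty$. With $k$, $s$, and $\epsilon$ as in (2), suppose that

$$t(s,\epsilon)<\frac{k^d}{c_0D^{d-1}}\tag{3}$$

for all large $n$. We claim that the test of Section 7.1 then solves the $\beta$-gap problem. (Formulas with boundedly many variables are solved directly.) The conclusions of Theorem 4 and Lemma 4 and the guarantee of the learner hold together with probability $3/4-o(1)$. Assume that they do.

If $\phi$ is satisfiable, then $G$ has a clique of size $H$, and $H\ge dk$ for large $n$. By Lemma 5, the hypothesis has gain at least $k^d-\epsilon|S|\ge k^d-\frac12$. Its gain is an integer, so the test accepts. If $\phi$ is $\beta$-far, the test rejects by Lemma 6. This proves the claim.

The numbers $s$, $1/\epsilon$, and $|S|$ are all $O(N^d)$. Hence the test takes time $2^{c_1n/q}\,\mathrm{poly}(|\phi|)$, where $c_1$ depends on $d$ and the learner but not on $q$.

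For (i), take $a$ and $\beta$ from Theorem 1, and let $q$ be the least power of two that is at least $\lg^{a+1}n$. The test would then decide 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$, contradicting ETH. For (ii), take $\beta$ and $\xi$ from Gap-ETH, and let $q\ge2$ be a constant power of two larger than $c_1/\xi$. The test would then contradict Gap-ETH.

In either case, (3) fails for infinitely many $n$. By Theorem 4, $\lg s=\Theta(n/q^6)$, which tends to infinity. For these $n$,

$$t(s,\epsilon)=\Omega\bigl(s^d/q^{5(d-1)}\bigr),\qquad \lg(1/\epsilon)=O(n/q)=O(q^5\lg s).$$

In case (ii), $q$ is constant. In case (i), $\lg\lg s=\Theta(\lg n)$, so $q=O((\lg\lg s)^{a+1})$. Both assertions follow. □

In particular, allowing a logarithmic dependence on $1/\epsilon$, as Bshouty et al. do for random noise, does not lower the exponent. Nor does a promise that the noise rate is small.

**COROLLARY 7.** *Assume ETH, and fix $\alpha,\eta\in(0,1)$. No learner as in Theorem 6 has size bound*

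$$O\bigl(s^{d-\alpha}\,2^{(\lg(1/\epsilon))^{1-\alpha}}\bigr),$$

*even if it need only handle distributions with $\mathrm{opt}\le\eta$.*

**PROOF.** We may take $\eta$ to be a power of $1/2$. Modify the test so that, with probability $\eta$, the learner receives a random example from $S$, and otherwise it receives the origin with label $0$. The zero function has error $\eta/2$, so the promise holds.

Both $f_\oplus$ and $f_\vee$ vanish at the origin. Running the learner with accuracy $\eta\epsilon$ therefore gives the same guarantee on $S$ as before, and the conclusion of Theorem 6(i) follows. For the accuracies in that conclusion, $2^{(\lg(1/\epsilon))^{1-\alpha}}=s^{o(1)}$, so the stated size bound is too small. □

**COROLLARY 8.** *Let $d\ge4$. For efficient agnostic learners for unions of at most $s$ halfspaces in $\mathbb R^d$, over the class of halfspaces, both parts of Theorem 6 hold with $s^{\lfloor d/2\rfloor}$ in place of $s^d$.*

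**PROOF.** Let $j=\lfloor d/2\rfloor$. Map $x\in\mathbb R^j$ to $(x_1,x_1^2,\dots,x_j,x_j^2)$, appending a zero if $d$ is odd. Every slab is the preimage of a halfspace. Preimages of halfspaces are defined by quadratic inequalities, so they form a tame class. Applying the given learner to the mapped examples yields a learner for unions of slabs in $\mathbb R^j$ over this class, with the same size bound. Now apply Theorem 6 in dimension $j$. □

## 8. *A Subdivision Approach That Meets the Bound*

Bshouty et al. handle malicious classification noise in the plane with a recursive subdivision that is chosen without reading the labels. We use the labels to choose the subdivision. This makes its size independent of $\epsilon$.

**THEOREM 9.** *For fixed $d$, there is an efficient agnostic learner for $\mathcal C_s^d$ over halfspaces with size bound $O(s^d)$. It uses $O(s^d\lg s/\epsilon^2)$ examples.*

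**PROOF.** Draw $m$ examples, and let $X$ be the set of their points. A *block* is a nonempty subset of $X$ cut out by the intersection of at most $d+2$ halfspaces. The subsets cut out by single halfspaces can be listed in polynomial time [Bshouty et al. 1998, Section 6.1]. Hence so can all blocks, each with a polyhedron that cuts it out.

Take $b$ and $c$ from Theorem 2, and put $J=2cs^d$. A *decomposition* of a block $Q$ is a rooted tree of blocks, with root $Q$, in which the children of each internal node partition it into between $2$ and $b$ parts. Let $\mu(Q)$ be the smaller of the numbers of positive and negative examples in $Q$. The *cost* of a decomposition is the sum of $\mu$ over its leaves.

Let $T(Q,j)$ be the least cost of a decomposition of $Q$ with at most $j$ leaves. Then

$$T(Q,j)=\min\Bigl\{\mu(Q),\ \min\sum_i T(Q_i,j_i)\Bigr\}.$$

The inner minimum ranges over partitions of $Q$ into between $2$ and $b$ blocks $Q_i$, and over positive integers $j_i$ with sum at most $j$. Since $b$ is constant, processing blocks in order of size finds a decomposition of cost $T(X,J)$ in polynomial time.

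The hypothesis $h$ is the union of the polyhedra of those leaves in which positive examples are the majority. The leaves partition $X$, and each polyhedron meets $X$ exactly in its leaf. So $h$ makes $T(X,J)$ mistakes on the sample. It uses at most $(d+2)J$ halfspaces.

We claim that every $f\in\mathcal C_s^d$ makes at least $T(X,J)$ mistakes. Perturb its hyperplanes into general position and away from $X$, without changing $f$ on $X$, and apply Theorem 2. Translate the hyperplanes and simplices by a small generic vector, so that no point of $X$ lies on a boundary and $f$ is still unchanged on $X$. Split each leaf by the hyperplane that meets its interior, if there is one. Then intersect all nodes with $X$, delete the empty ones, and contract nodes with one child.

The result is a decomposition of $X$ with at most $J$ leaves, and $f$ is constant on each leaf. Its cost is therefore at most the number of mistakes of $f$, which proves the claim.

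Unions of at most $J$ intersections of at most $d+2$ halfspaces have VC-dimension $O(J\lg J)$ [Blumer et al. 1989, Lemma 3.2.3]. Fix $f\in\mathcal C_s^d$ with $\mathrm{err}(f)\le\mathrm{opt}+\epsilon/3$. By Theorem 3, $m=O(s^d\lg s/\epsilon^2)$ examples estimate the errors of $f$ and of all these unions to within $\epsilon/3$, with probability at least $3/4$. In that case, $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$. □

## 9. *Concluding Remarks*

Among size bounds that depend only on $s$, the best exponent for efficient agnostic learning of $\mathcal C_s^d$ over halfspaces is exactly $d$, assuming ETH. Under Gap-ETH, the bound $O(s^d)$ cannot be replaced by $o(s^d)$.

We have not determined the answer for moderate $\epsilon$. Theorem A.1 gives roughly $s/\epsilon$ halfspaces. Under Gap-ETH, Theorem 6 rules out roughly $s/\epsilon^{o(1)}$, but the power of $1/\epsilon$ that it forces depends on the running time of the learner. It remains open whether a fixed power is necessary, and whether the exponent $d$ follows from $\mathrm{NP}\ne\mathrm{RP}$ alone.

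## *Appendix A. Pair Covering with a Relative Error Guarantee*

**THEOREM A.1.** *Fix $d\ge2$, and let $0<\gamma,\epsilon\le1$. There is an algorithm that, for every distribution and with probability at least $3/4$, returns a Boolean combination of $O(\frac s\gamma\lg\frac s{\gamma\epsilon})$ halfspaces with error at most $(1+\gamma)\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ refers to $\mathcal C_s^d$. The time is polynomial in $s$, $1/\gamma$, $1/\epsilon$, and the bit length of the examples.*

**PROOF.** Draw examples $(x_1,y_1),\dots,(x_m,y_m)$. Let $\mathcal F$ contain one halfspace for each subset of the points that a halfspace can cut out. Solve the linear program that minimizes $\sum_j|z_j-y_j|$ over $z_j\in[0,1]$ and $w_F\ge0$, subject to

$$\sum_{F\in\mathcal F}w_F\le s,\qquad |z_j-z_l|\le\sum_{F\text{ separates }x_j,\,x_l}w_F\quad\text{for all }j,l.$$

Every concept in $\mathcal C_s^d$ gives a feasible solution whose value is its number of mistakes.

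Put $\rho=\gamma/4$. The weights $w_F/\rho$ fractionally cover the pairs with $|z_j-z_l|>\rho$. The greedy algorithm therefore separates all these pairs with at most $t=\lceil(s/\rho)(1+2\ln m)\rceil$ halfspaces [Lovász 1975]. Label each resulting region by the majority of its examples, and label empty regions $0$.

This labeling is at least as good on the sample as the following random one. Pick one example in each nonempty region, choose $\tau$ uniformly from $[\rho,1-\rho]$, and label the region $1$ if the $z$-value of its chosen example exceeds $\tau$.

The $z$-values within a region differ by at most $\rho$. So an example with $y_j=0$ is mislabeled only if $\tau<z_j+\rho$, and one with $y_j=1$ only if $\tau\ge z_j-\rho$. In either case, the probability of a mistake is at most

$$\frac{|z_j-y_j|}{1-2\rho}\le(1+\gamma)|z_j-y_j|.$$

Hence our hypothesis makes at most $1+\gamma$ times as many mistakes as any member of $\mathcal C_s^d$.

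Both the hypothesis and $\mathcal C_s^d$ lie in $\mathcal C_t^d$, which has VC-dimension $O(t^d)$. Since $t$ grows only logarithmically with $m$, Theorem 3 shows that some $m=\mathrm{poly}(s/(\gamma\epsilon))$ estimates all errors in this class to within $\epsilon/3$ with the required probability. The error of the hypothesis is then at most $(1+\gamma)(\mathrm{opt}+\epsilon/3)+\epsilon/3\le(1+\gamma)\mathrm{opt}+\epsilon$. □

## REFERENCES

ACKERMAN, E., BEN-ZWI, O., AND WOLFOVITZ, G. 2010. Combinatorial model and bounds for target set selection. *Theoret. Comput. Sci. 411*.

AGARWAL, P. K., AND SURI, S. 1998. Surface approximation and geometric partitions. *SIAM J. Comput. 27*.

ALMAN, J., PATEL, S., AND SERVEDIO, R. A. 2026. Learning functions of halfspaces. arXiv:2603.08700.

ANTHONY, M., AND BARTLETT, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

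arXiv:2612.45013. Ruling out constant-factor approximations for hitting lines and point guarding. Preprint.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM 36*.

BONNET, É., GIANNOPOULOS, P., AND LAMPIS, M. 2017. On the parameterized complexity of red-blue points separation. arXiv:1710.00637.

BSHOUTY, N. H., GOLDMAN, S. A., MATHIAS, H. D., SURI, S., AND TAMAKI, H. 1998. Noise-tolerant distribution-free learning of general geometric concepts. *J. ACM 45*.

CHALERMSOOK, P., CYGAN, M., KORTSARZ, G., LAEKHANUKIT, B., MANURANGSI, P., NANONGKAI, D., AND TREVISAN, L. 2020. From gap-exponential time hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more. *SIAM J. Comput. 49*.

CHAZELLE, B. 1993. Cutting hyperplanes for divide-and-conquer. *Disc. Comput. Geom. 9*.

DINUR, I. 2007. The PCP theorem by gap amplification. *J. ACM 54*.

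DINUR, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

EDEN, T., GLINSKIH, L., AND RASKHODNIKOVA, S. 2025. Fast agnostic learners in the plane. arXiv:2510.18057.

GHOSHAL, S., AND SAKET, R. 2019. Hardness of learning DNFs using halfspaces. arXiv:1911.06358.

IMPAGLIAZZO, R., PATURI, R., AND ZANE, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci. 63*.

KEARNS, M. J., SCHAPIRE, R. E., AND SELLIE, L. M. 1994. Toward efficient agnostic learning. *Mach. Learn. 17*.

LOVÁSZ, L. 1975. On the ratio of optimal integral and fractional covers. *Disc. Math. 13*.

MANURANGSI, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proceedings of STOC*.

MANURANGSI, P., AND RAGHAVENDRA, P. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*.

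MANURANGSI, P., RUBINSTEIN, A., AND SCHRAMM, T. 2021. The strongish planted clique hypothesis and its consequences. In *Proceedings of ITCS*.

MEGIDDO, N. 1988. On the complexity of polyhedral separability. *Disc. Comput. Geom. 3*.

PAPADIMITRIOU, C. H., AND YANNAKAKIS, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci. 43*.

REICHMAN, D. 2012. New bounds for contagious sets. *Disc. Math. 312*.
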